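# Marked BC Entropy Beyond Trees: Graphs Whose Blocks Are Uniform Quasi-Trees of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy of Bordenave and Caputo [BC], and its marked version due to Delgosha and Anantharam [DA], give the term of order $n$ in the logarithm of the number of sparse graphs on $n$ vertices that are close to a given local weak limit. Both equal $-\infty$ if the limit has a cycle with positive probability. We extend the marked entropy to *thin* limits, whose blocks have uniformly bounded degree and are uniformly quasi-isometric to trees. Blocks may be infinite, and a vertex may lie in arbitrarily many of them. As in [DA], the mark sets are finite and the mean degree is finite and positive.

The number of edges in the normalization is replaced by a rank, which discounts edges made redundant by short cycles. For a unimodular thin limit, with matching parameters and with the rank measured at a large enough scale, the upper and lower entropies coincide and are given by an explicit formula. For every other limit they equal $-\infty$. For unimodular thin limits of bounded degree, the same constant is the second-order term in a count that does not involve the rank.

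## 1 Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$, $\mathsf H$ for Shannon entropy, and $d_{\rm LP}$ and $d_{\rm TV}$ for the Lévy–Prokhorov and total variation distances. The distance in a graph $G$ is $d_G$; it is infinite between components. Logarithms are natural.

### 1.1 Marked Graphs and Their Local Limits

Graphs are simple and locally finite. In a marked graph every vertex has a mark from a finite set $\Theta$, and every edge has a mark from a finite set $\Xi$ at each of its ends. The rooted ball of radius $h$ about $v$ is $(G,v)_h$. For finite $G$, $U(G)$ is the law of the component of a uniformly random vertex, rooted at that vertex and taken up to isomorphism. Weak convergence, written $\Rightarrow$, refers to the local topology [BS, AL].

Let $\mu$ be the law of a connected rooted marked graph $(G,o)$. Then $\mu_h$ is the law of $(G,o)_h$ and $\vec\Pi(\mu)$ is the law of the root mark. The mean root degree is $\deg(\mu)$, and $\vec{\deg}(\mu)$ splits it according to the ordered pair of edge marks. **We always assume $0<\deg(\mu)<\infty$.** The law $\mu$ is *unimodular* if $\mathbb E\sum_v f(G,o,v)=\mathbb E\sum_v f(G,v,o)$ for all measurable $f\ge0$. Weak limits of the laws $U(G)$ are unimodular.

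Let $\vec m^{(n)}$ prescribe the number of edges with each unordered pair of marks, with total $m_n\le\binom n2$. Let $\vec u^{(n)}$ prescribe the number of vertices with each mark, with total $n$. These sequences are *adapted* to $(\vec d,Q)$ if
$$m^{(n)}(x,x')/n\to d_{x,x'}\ \ (x\ne x'),\qquad m^{(n)}(x,x)/n\to d_{x,x}/2,\qquad \vec u^{(n)}/n\to Q,$$
and entries with limit zero vanish identically. We write $\mathcal G^{(n)}(\mu,\epsilon)$ for the set of marked graphs $G$ on $[n]$ with these counts and with $d_{\rm LP}(U(G),\mu)<\epsilon$.

### 1.2 Convergent Families

For marked graphs $G_n$ on $n$ vertices, we write $G_n\to\mu$ if $U(G_n)\Rightarrow\mu$ and the average degree tends to $\deg(\mu)$. The degrees are then uniformly integrable, which has two consequences.

- **(C1)** Only $o(n)$ vertices and edges lie within a fixed distance of a set of $o(n)$ vertices.
- **(C2)** Adding, deleting or re-marking $o(n)$ vertices and edges preserves the convergence.

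For sets $\mathcal A_n$ of marked graphs on $[n]$, where $n$ may run along a subsequence, $\mathcal A_n\to\mu$ means that $G_n\to\mu$ for every choice of $G_n\in\mathcal A_n$. All $o(n)$ estimates are then uniform over $\mathcal A_n$. We often restrict to a subset on which some counts are constant. This costs only a polynomial factor.

### 1.3 The Marked BC Entropy

Let $\nu$ be unimodular and supported on trees. Cutting an edge at the root leaves two rooted trees, each with a marked half edge. Truncated at depth $h-1$, they form the *type* $(t,t')$ of the edge. Let $E_h(t,t')$ count the edges of this type at the root, and let $e(t,t')=\mathbb E\,E_h(t,t')$. The functional of [DA] can be written as
$$J_h(\nu_h)=\mathsf H(\nu_h)-\frac{\deg(\nu)}2+\frac12\sum_{t,t'}e(t,t')\log e(t,t')-\sum_{t,t'}\mathbb E\log E_h(t,t')!. \tag{1}$$

**Theorem A** ([DA, Theorems 2 and 3]). *For sequences adapted to $(\vec\deg(\nu),\vec\Pi(\nu))$, the upper and lower limits in $n$ of*
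$$\tfrac1n\big(\log|\mathcal G^{(n)}(\nu,\epsilon)|-m_n\log n\big)$$
*tend to the same value $\Sigma(\nu)<\infty$ as $\epsilon\downarrow0$. If $\mathbb E[\deg(o)\log\deg(o)]<\infty$, then $J_h(\nu_h)$ decreases to $\Sigma(\nu)$. Otherwise $\Sigma(\nu)=-\infty$.*

**Theorem B** ([DA]). *Suppose also that $\nu$ has bounded degree, and fix $h\geq 1$. For large $N$ there is a set of $N^{M}e^{NJ_h(\nu_h)+o(N)}$ marked graphs $Z$ on $[N]$, all with the same number $M$ of edges, with degrees $O(1)$ and $d_{\rm TV}(U(Z)_h,\nu_h)=O(1/N)$.*

To read Theorem B from [DA], run the proof of Lemma 6 there with each neighborhood $g$ prescribed at $N\nu_h(g)+O(1)$ vertices, and omit the final adjustment of the counts. Only $O(1)$ half edges are discarded. The result is a graph with no cycle of length at most $2h+1$ that satisfies the two bounds. The graphs with the same depth $h$ statistics are counted in Corollary 4 and in Case 1 of the proof of Proposition 5.

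We use Theorem A in the following form.

**Lemma 1.** *(i) If $\mathcal Z_N\to\nu$, with marks in fixed finite sets, then $\limsup\frac1N\log\sum_{Z\in\mathcal Z_N}N^{-|E(Z)|}\le\Sigma(\nu)$.*

*(ii) If $\Sigma(\nu)>-\infty$, there are sets $\mathcal Z_N\to\nu$, defined for all large $N$, whose members have a common number $M$ of edges, with $|\mathcal Z_N|\ge N^Me^{N\Sigma(\nu)-o(N)}$.*

*Proof.* Only $o(N)$ vertices and edges carry marks that have frequency zero under $\nu$. Replacing these marks by marks of positive frequency is an $e^{o(N)}$-to-one map, and it preserves convergence. Now keep the count vectors that contribute most to the sum. They extend to an adapted sequence, so Theorem A gives (i). For (ii), let $\epsilon$ tend to zero slowly in Theorem A. ∎

If $\mu$ is not supported on trees, the limit in Theorem A is $-\infty$ [DA, Theorem 1]. Later work allows more general marks and ensembles and gives other formulas [BOPR, RY, BGM], but it still concerns graphs that are locally trees.

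Beyond trees, the closest results come from group theory. The sofic dimension of Dykema, Kerr and Pichot [DKP] measures the $n\log n$ term in the number of finite models of a groupoid. Müller [M] counts the permutation representations of free products of finite groups. Bowen's $f$-invariant, the analogue of $\Sigma$ for free group actions, was extended to virtually free groups by Seward [Se]. Bowen and Lin [BL] showed that it is invariant under bounded orbit equivalence. Our subject is the term of order $n$ for random graphs with cycles, with no group action assumed.

## 2 Thin Graphs and Their Frames

This section introduces the limits that can have finite entropy, and attaches a random marked tree to each of them.

A *block* of a graph is a maximal 2-connected subgraph or a bridge.

**Definition 1.** A connected graph is *$K$-thin* if each block $B$ has maximum degree at most $K$ and admits a map $f$ into the vertex set of a tree with
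$$K^{-1}d_B(u,v)\le d(f(u),f(v))\le K d_B(u,v).$$
A law $\mu$ is *$K$-thin* if its graph is almost surely $K$-thin. It is *thin* if it is $K$-thin for some $K$.

The 1-thin graphs are the trees. Graphs with blocks of bounded size are thin, whatever their degrees; these include the local limits of the clustered random graphs of [BJR] built from finitely many shapes. Chordal graphs of bounded degree and Cayley graphs of finitely generated virtually free groups are also thin.

Given $r$, call two edges at a vertex *linked* if they are joined by a chain of edges at that vertex in which consecutive edges lie on a common cycle of length at most $r$. The next lemma is proved in Appendix A.

**Lemma 2.** *There is $r=r(K)\ge3$ such that, in a block of a $K$-thin graph, every cycle is a sum modulo 2 of cycles of length at most $r$, and any two edges at a vertex are linked.*

**Definition 2.** A *$C$-carrier* of $G$ is a graph $Y$ with $V(Y)\supseteq V(G)$, together with a path in $Y$ between the ends of each edge of $G$, called the *route* of that edge. The vertices outside $V(G)$ are *auxiliary*. We require that:

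- auxiliary vertices have degree at most $C$;
- routes have length at most $C$, and their interior vertices are auxiliary;
- every edge and every auxiliary vertex of $Y$ lies on a route.

If $Y$ is finite, $\operatorname{rk}Y$ is its number of edges minus its number of auxiliary vertices.

We store a marked graph in its carrier by means of port numbers, a standard device in distributed computing. A choice of *ports* numbers the edges at each auxiliary vertex $x$ by $1,\dots,\deg(x)$. Consider a route traversed through the directed edge $(x,y)$. Its *record* there lists the position of $(x,y)$ in the route, the marks of the corresponding edge of $G$ and of its ends, and the degree and the two ports used at each interior vertex.

The *code* is the graph $Y$ with the following marks. Vertices of $G$ keep their marks, and auxiliary vertices get a new mark $*$. The end $x$ of an edge $xy$ is marked by the set of all records at $(x,y)$. These marks lie in finite sets that depend only on $C$, $\Theta$ and $\Xi$.

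Suppose $G$ has vertex set $[n]$ and $Y$ has $N$ vertices. There are $N!/n!$ ways of naming $V(Y)$ by $[N]$ that keep the order of $V(G)$. By following the ports, one recovers $G$ and all routes from a named code. Thus, if one carrier is fixed for each graph,
$$\text{distinct choices of graph, naming and ports give distinct named codes.} \tag{2}$$

**Definition 3.** A *$C$-frame* of a connected graph $G$ is a tree $T=\bigcup_BT_B$, the union being over the blocks of $G$. Each $T_B$ is a tree with leaf set $V(B)$, is a $C$-carrier of $B$, and satisfies $d_B\le Cd_{T_B}$ on $V(B)$. Different $T_B$ share no auxiliary vertex.

A *frame rule* for $\mu$ consists of a constant $C$, a class $\mathcal K$ of connected marked graphs of full $\mu$-measure, and a $C$-frame for each member of $\mathcal K$. It must be local: for each $\ell$ there is $L\ge\ell$ such that every isomorphism $(G,v)_L\to(G',v')_L$ with $G,G'\in\mathcal K$ preserves frame distances between the vertices of $(G,v)_\ell$.

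The subtree spanned by a finite set of vertices is determined, up to a unique isomorphism, by the distances within the set. So a frame rule determines the frame near $v$ from a ball about $v$. The members of $\mathcal K$ are $C^C$-thin. The converse is proved in Appendix A.

**Proposition 1.** *Every thin law has a frame rule.*

Let $\mu$ be unimodular with a frame rule. Let $Z$ be the code of the frame of $(G,o)\sim\mu$, with independent uniform ports. For an auxiliary vertex $x$, let $\alpha(x,\cdot)$ be the uniform distribution on the set of ends of the routes through $x$. For $x\in V(G)$, let it be the point mass at $x$. Define
$$\gamma:=\mathbb E\sum_x\alpha(x,o),\qquad \nu(A):=\frac1\gamma\,\mathbb E\sum_x\alpha(x,o)\,\mathbf 1\{(Z,x)\in A\}.$$
Then $1\le\gamma\le1+C\deg(\mu)$ and $0<\deg(\nu)<\infty$. The root of $\nu$ is non-auxiliary with probability $1/\gamma$, and conditionally on this event we see $(Z,o)$. Applying the unimodularity of $\mu$ to $\sum_{x,y}\alpha(x,o)\alpha(y,v)f(Z,x,y)$ shows that $\nu$ is unimodular. Put
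$$\rho:=1+\gamma\Big(\frac{\deg(\nu)}2-1\Big),\qquad \lambda:=\gamma\,\mathbb E_\nu\big[\mathbf 1\{o\text{ auxiliary}\}\log\deg(o)!\big],$$
$$\Phi(\sigma):=\gamma\sigma+(\rho-1)\log\gamma+\gamma-1-\lambda,\qquad J^*(\mu):=\Phi(\Sigma(\nu)).$$
If $\mathbb E[\deg(o)\log\deg(o)]$ is finite under $\mu$, it is finite under $\nu$. In that case
$$J^*_h(\mu):=\Phi(J_h(\nu_h))$$
decreases to $J^*(\mu)$. A tree is its own frame, and then $\rho=\deg(\mu)/2$ and $J_h^*(\mu)=J_h(\mu_h)$.

When degrees are bounded, the ports can be eliminated from this formula. Let $T_h(x)$ be the ball of radius $h$ in the frame, and let $T_h(x,y)=T_h(x)\cap T_h(y)$ for a directed edge $(x,y)$. The *window* of $x$, or of $(x,y)$, is the union of this rooted subtree with all routes that use one of its edges. It retains these routes, the marks inherited from $G$, and the frame degrees of its auxiliary vertices.

For an isomorphism type $t$ of windows, let $a(t)$ be its number of automorphisms. For a vertex type, let $w(t)$ be $\gamma$ times the $\nu$-probability that the root has type $t$. For an edge type, let $w(t)$ be $\gamma$ times the expected number of edges of type $t$ leaving the root. The following is proved in Appendix B.

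**Proposition 2.** *If $\mu$ has bounded degree and $h\ge C$, then*
$$J_h^*(\mu)=-\rho-\sum_{\text{vertex types}}w(t)\log\big(w(t)a(t)\big)+\frac12\sum_{\text{edge types}}w(t)\log\big(w(t)a(t)\big).$$

**Example.** Let $G$ be the unmarked Cartesian product of the $q$-regular tree, $q\ge3$, with a single edge. It is one infinite block. A frame is obtained by attaching two leaves to each vertex of the $q$-regular tree, so $\rho=\frac12+\frac q4$. The terms of the leaves and of their edges cancel. Let $b$ be the number of automorphisms of the rooted $(q-1)$-ary tree of depth $h-1$. The remaining vertex type has $w=1/2$ and $a=2\,q!\,b^q$, and the remaining edge type has $w=q/2$ and $a=2b^2$. Hence
$$J^*=\tfrac q4\log q-\tfrac12\log q!-\tfrac q4-\tfrac12 .$$

## 3 Towards an Entropy for Graphs with Cycles

The normalization $m_n\log n$ in Theorem A charges $\log n$ for each edge. This is too much for an edge that closes a short cycle. The following quantity discounts such edges. It is a fixed-scale version of Elek's combinatorial cost [E], with a splitting added to accommodate unbounded degrees.

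**Definition 4.** A *splitting* of a finite graph $G$ is a graph $H$ without isolated vertices, with a homomorphism $p:H\to G$ that is bijective on edges. For an integer $R\ge1$, an *$R$-skeleton* of $G$ consists of a splitting $H$ of maximum degree at most $R$ and a graph $F$ on $V(H)$ with
$$R^{-1}d_H\le d_F\le R\,d_H .$$
The *rank* $\operatorname{rk}_R(G)$ is the least value of $|E(F)|$ over all $R$-skeletons.

Taking $H=F$ to be a matching shows that $\operatorname{rk}_R(G)\le|E(G)|$. Equality holds for $R=1$.

We call $(\vec m^{(n)},\vec u^{(n)},k_n)$ *adapted to* $(\vec d,Q,\kappa)$ if the first two sequences are adapted to $(\vec d,Q)$, the $k_n$ are integers with $0\le k_n\le m_n$, and $k_n/n\to\kappa$.

**Definition 5.** For such sequences, the *upper entropy at scale $R$* is
$$\overline\Sigma_R(\mu):=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{\log\big|\{G\in\mathcal G^{(n)}(\mu,\epsilon):\operatorname{rk}_R(G)\le k_n\}\big|-k_n\log n}{n}.$$
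The *lower entropy* $\underline\Sigma_R(\mu)$ is defined in the same way with $\liminf$.

For $k_n=m_n$ the rank constraint is void, and these are the upper and lower entropies of [DA].

For each $G$, fix an optimal $R$-skeleton $(H,F)$. Let $\bar F$ be obtained from $F$ by adding the vertices of $G$ and an edge from each $x\in V(H)$ to $p(x)$. Route each edge of $G$ through a shortest $F$-path between the ends of its lift to $H$. By optimality every edge of $F$ is used. So $\bar F$ is a carrier, with a constant depending only on $R$, and $\operatorname{rk}\bar F=\operatorname{rk}_R(G)$.

A family $\mathcal A_n$ is *tame* if, for each $\ell$, the ball $(\bar F,v)_\ell$ is a tree for all but $o(n)$ vertices $v$ of $G$, uniformly in $G\in\mathcal A_n$.

## 4 Definition of the Extended Entropy and Main Results

We first state the theorems and then the propositions from which they follow.

**Theorem 1.** *Let $R\ge1$, and let the sequences be adapted to $(\vec d,Q,\kappa)$. Then $\overline\Sigma_R(\mu)=-\infty$ unless all of the following hold.*

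1. *$\mu$ is unimodular and $R$-thin.*
2. *$\vec d=\vec\deg(\mu)$ and $Q=\vec\Pi(\mu)$.*
3. *$\mathbb E_\mu[\deg(o)\log\deg(o)]<\infty$.*
4. *$\kappa=\rho$ for every frame rule.*

**Theorem 2.** *Let $\mu$ be unimodular and thin, with $\mathbb E_\mu[\deg(o)\log\deg(o)]<\infty$, and fix any frame rule. There is $R_0$ such that, for all $R\ge R_0$ and all sequences adapted to $(\vec\deg(\mu),\vec\Pi(\mu),\rho)$,*
$$\underline\Sigma_R(\mu)=\overline\Sigma_R(\mu)=\lim_{h\to\infty}J_h^*(\mu)\in[-\infty,\infty).$$
*This value does not depend on the frame rule. When it is finite, neither does $\rho$.*

**Definition 6.** The *extended marked BC entropy* $\Sigma^*(\mu)$ is the value in Theorem 2 if $\mu$ satisfies the hypotheses of that theorem, and is $-\infty$ otherwise.

Theorem 1 of [DA] follows from our Theorem 1 with $R=1$ and $k_n=m_n$. For laws on trees, $\Sigma^*=\Sigma$. That case is Theorem A, which is an input to our proofs.

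The constants $\rho$ and $\Sigma^*$ also govern counts in which the rank does not appear.

**Theorem 3.** *Let $\mu$ be unimodular and thin, and fix a frame rule.*

1. *Suppose $\Sigma^*(\mu)>-\infty$, and let the sequences be adapted to $(\vec\deg(\mu),\vec\Pi(\mu))$. Then the upper and lower limits of $\log|\mathcal G^{(n)}(\mu,\epsilon)|/(n\log n)$ both tend to $\rho$ as $\epsilon\downarrow0$. Moreover $\rho<\deg(\mu)/2$ unless $\mu$ is supported on trees.*

2. *Suppose the degrees under $\mu$ are at most $\Delta$. Let $n\epsilon_n\to\infty$ and $\epsilon_n\log n\to0$. Let $\mathcal W_n(h)$ be the set of marked graphs $G$ on $[n]$ with degrees at most $\Delta$ and $d_{\rm TV}(U(G)_h,\mu_h)\le\epsilon_n$. Then*
$$\lim_{h\to\infty}\liminf_{n\to\infty}\frac{\log|\mathcal W_n(h)|-\rho\, n\log n}{n}=\lim_{h\to\infty}\limsup_{n\to\infty}\frac{\log|\mathcal W_n(h)|-\rho\, n\log n}{n}=\Sigma^*(\mu).$$

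Part 1 is a graph counterpart of the computations of sofic dimension in [DKP]. Part 2 identifies the next term. We make no claim about these counts for limits that are not thin, such as $\mathbb Z^2$.

The following three propositions are proved in Section 6.

**Proposition 3.** *If $\overline\Sigma_R(\mu)>-\infty$, then conditions 1–3 of Theorem 1 hold. Moreover, along a subsequence there is a tame family $\mathcal A_n\to\mu$ of graphs with $\operatorname{rk}_R\le k_n$ such that*
$$\liminf\tfrac1n(\log|\mathcal A_n|-k_n\log n)\ge\overline\Sigma_R(\mu).$$

**Proposition 4.** *Let $\mu$ be unimodular, with a frame rule for which $J^*(\mu)>-\infty$. Then $0<\rho\le\deg(\mu)/2$, with equality exactly when $\mu$ is supported on trees. There is $R_0$ such that $\underline\Sigma_R(\mu)\ge J^*(\mu)$ for all $R\ge R_0$ and all sequences adapted to $(\vec\deg(\mu),\vec\Pi(\mu),\rho)$.*

**Proposition 5.** *Let $\mu$ be unimodular with a frame rule, and let $\mathcal A_n\to\mu$. Then $|\mathcal A_n|\le n^{\rho n+o(n)}$. If the family is tame and its members have $\operatorname{rk}_R\le k_n$, then $k_n\ge\rho n-o(n)$ and*
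$$\limsup\tfrac1n(\log|\mathcal A_n|-k_n\log n)\le J^*(\mu).$$

We now deduce the theorems. Suppose $\overline\Sigma_R(\mu)>-\infty$. Proposition 3 gives conditions 1–3 of Theorem 1 and a tame family with $|\mathcal A_n|\ge n^{\kappa n-o(n)}$. For any frame rule, the two parts of Proposition 5 give $\kappa\le\rho$ and $\kappa\ge\rho$. This proves Theorem 1.

The same argument gives $\overline\Sigma_R(\mu)\le J^*(\mu)$ for every $R$ and every frame rule. With Proposition 4, this proves the formula in Theorem 2. If one rule has finite $J^*$, use sequences adapted to its $\rho$. Then every other rule has the same $\rho$ and at least as large a value of $J^*$. By symmetry the values agree.

In part 1 of Theorem 3, the lower bound and the strict inequality follow from Proposition 4. If the upper bound failed, a diagonal choice of $\epsilon\to0$ would give a family contradicting Proposition 5. Part 2 is proved in Section 6.4.

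## 5 Counting with Codes

Fix a unimodular $\mu$ with a frame rule, and let $r$ be as in Lemma 2. By unimodularity, we may shrink $\mathcal K$ so that every ball of every member has positive $\mu$-probability.

### 5.1 Framing a Finite Graph

A vertex $v$ of a finite marked graph $G$ is *$L$-good* if $(G,v)_L$ is isomorphic to a ball of radius $L$ in a member of $\mathcal K$. We call that member a *model* at $v$. If $G_n\to\mu$, then for each $L$ all but $o(n)$ vertices are $L$-good.

Definition 3 has the following consequence.

- **(F)** If two routes of a frame share an auxiliary vertex, their edges lie in one block, and their ends are at mutual distance at most $2C^2$ in that block.

Fix a large $L_0$. Give each edge of $G$ that has an $L_0$-good end a route of the length it has in a model. Glue interior vertices of two such routes when they coincide in the model, and merge parallel edges. By (F) and locality, these instructions do not depend on the model or on which of the two edges is consulted, and the gluing is an equivalence relation. Let every other edge be its own route.

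This defines a $C$-carrier $Y(G)$. For each $h$ there is $L$ with the following property: at an $L$-good vertex, the ball of radius $h$ in $Y(G)$, with the routes that meet it, is a copy of the corresponding part of the frame of the model.

### 5.2 The Basic Estimate

If $N=\gamma n+o(n)$ and $M=N\deg(\nu)/2+o(n)$, then $M-N+n=\rho n+o(n)$. Stirling's formula gives
$$N^Me^{N\sigma}\,\frac{n!}{N!}\,e^{-\lambda n}=n^{M-N+n}\,e^{n\Phi(\sigma)+o(n)}. \tag{3}$$

Call carriers $Y'(G)$ *close* to $Y(G)$ if, after $o(n)$ edges of $G$ are ignored, the unions of the remaining routes are isomorphic by a map that fixes $V(G)$ and preserves the routes.

**Lemma 3.** *Let $\mathcal A_n\to\mu$. Suppose each $G\in\mathcal A_n$ has a $C'$-carrier $Y'(G)$ close to $Y(G)$, with $C'$ fixed. Then $\operatorname{rk}Y'(G)=\rho n+o(n)$, and*
$$\limsup\frac1n\log\sum_{G\in\mathcal A_n}n^{-\operatorname{rk}Y'(G)}\le J^*(\mu).$$

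*Proof.* Let $Z$ be the code of $Y(G)$ with uniformly random ports. Let $f$ be the root degree, or a bounded function of a ball of fixed radius. With $\alpha$ defined as in Section 2,
$$\sum_xf(Z,x)=\sum_{v\in V(G)}\ \sum_x\alpha(x,v)f(Z,x).$$
The inner sum is $O(1+\deg_G(v))$. For large $L$, its law at an $L$-good vertex is the same as in a model. Inner sums at distant vertices are independent, and only $o(n^2)$ pairs of vertices lie within a fixed distance. Truncation and Chebyshev's inequality give $\frac1n\sum_xf(Z,x)\to\gamma\,\mathbb E_\nu f$ in probability.

Hence $Y(G)$ has $N=\gamma n+o(n)$ vertices, $M=N\deg(\nu)/2+o(n)$ edges and $e^{\lambda n+o(n)}$ choices of ports, and its random code converges to $\nu$ in probability. The same holds for $Y'(G)$. Indeed, the ports can be coupled so that the two codes differ in $o(n)$ vertices, edges and marks.

Restrict to graphs for which $Y'(G)$ has given values of $N$ and $M$. For each of them, keep the half of the port choices whose codes are closest to $\nu$. By (2) we obtain $|\mathcal A_n|(N!/n!)e^{\lambda n+o(n)}$ distinct named codes, and they form a family converging to $\nu$. Lemma 1(i) and (3) finish the proof. ∎

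## 6 Properties of the Extended Entropy

### 6.1 When the entropy is $-\infty$

We need two bounds on unmarked graphs on $[N]$ with $M=O(N)$ edges:
$$\#\Big\{\prod_v\deg(v)!\ge t\Big\}\le\frac{N^Me^{O(N)}}{t},\qquad \#\{\text{there are }j\text{ disjoint cycles}\}\le\frac{N^Me^{O(N)}}{j!}. \tag{4}$$
For the first, a graph arises from $\prod_v\deg(v)!$ pairings of half edges. There are at most $2^{2M+N}$ degree sequences, and each has $(2M-1)!!$ pairings.

For the second, there are at most $2^iN^i$ ordered lists of $j$ vertex-disjoint cycles of total length $i\le N$. The other edges can be chosen in at most $N^{2(M-i)}/(M-i)!\le N^{M-i}e^N$ ways. Each graph is obtained at least $j!$ times.

We also use the following observation.

- **(L)** Suppose a cycle of $G$ of length $\ell$ passes through $v$, and its two edges at $v$ are attached to different vertices of $H$. Then $v$ lies on a cycle of $\bar F$ of length at most $\ell(R+2)$.

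Indeed, the routes form a closed walk that visits $v$ once, through two different edges.

*Proof of Proposition 3.* A diagonal argument gives, along a subsequence, sets $\mathcal A_n$ with the prescribed counts and rank bound that satisfy the inequality in the proposition, and on which $U(G)\Rightarrow\mu$ uniformly. Thus $\mu$ is unimodular and $Q=\vec\Pi(\mu)$.

We may assume that all the carriers $\bar F$ have the same numbers $N$ of vertices and $M$ of edges. Both are $O(n)$, and $M-N+n\le k_n$. Each $G$ has at least $n^{N-n}$ named codes, and an unmarked graph can be marked in $e^{O(n)}$ ways. So (2) and (4) show that at most $n^{k_n}e^{O(n)}/t$ members of $\mathcal A_n$ have $\prod_x\deg_{\bar F}(x)!\ge t$. Likewise, at most $n^{k_n}e^{O(n)}/j!$ members have $j$ disjoint cycles in $\bar F$.

Take $t=e^{An}$ with $A$ a large constant, and $j=\lceil n/\sqrt{\log n}\rceil$. Since $|\mathcal A_n|\ge n^{k_n}e^{-O(n)}$, discarding both kinds of members leaves at least half of $\mathcal A_n$.

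We have $\deg_G(v)\le R\deg_{\bar F}(v)$. The remaining graphs therefore satisfy $\sum_v\deg_G(v)\log\deg_G(v)=O(n)$. Fatou's lemma gives condition 3. Uniform integrability gives $\vec d=\vec\deg(\mu)$, so $\mathcal A_n\to\mu$.

The degrees of $\bar F$ are uniformly integrable too. A maximal disjoint collection of cycles of length at most $2\ell+1$ in $\bar F$ covers $o(n)$ vertices and meets every such cycle. By (C1), the family is tame.

It remains to prove thinness. Let $(G,o)\sim\mu$. Almost surely each ball about $o$ has positive $\mu$-probability. By tameness, it then occurs in some $G_n\in\mathcal A_n$ at a vertex around which $\bar F$ is a tree to any prescribed depth.

Let $B'$ be a finite connected subgraph of a block $B$ of $G$. Take the ball so large that it contains a cycle through any two adjacent edges of $B'$, and that distances between vertices of $B'$ are the same in $G$ and in $G_n$. These distances equal those in $B$. By (L), $B'$ lifts to a subgraph of $H$, so its degrees are at most $R$. The $F$-paths of its edges form a tree, whose metric $d$ satisfies
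$$R^{-1}d_B\le d\le R\,d_{B'}\quad\text{on }V(B').$$
Exhaust $B$ by such subgraphs, and pass to a subsequence along which each integer $d(u,v)$ is eventually constant. The subtrees spanned by finite sets of vertices then stabilize. Their union is a tree as in Definition 1, with $K=R$. ∎

### 6.2 Lower bound

We first decode a graph $Z$ on $[N]$ that carries the marks of codes but need not be a code. A vertex of $Z$ is *$L$-valid* if its ball of radius $L$ occurs in a code of the frame of a member of $\mathcal K$, again called a model. Fix $L_1$ large in terms of $C$ and $r$. Fix also a default vertex mark and a default pair of edge marks, both of positive frequency under $\mu$.

**Step 1.** Delete all edges at vertices that are not $L_1$-valid, and give these vertices the default mark. The resulting graph $Z'$ has girth greater than $2L_1$.

At a valid vertex with a mark in $\Theta$, the records describe paths of $Z$, as they do in the model. Call such a path a *route* if it survives in $Z'$. Let $W$ be the set of interior vertices of routes, and let $V=[N]\setminus W$.

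Split each $v\in V$ into $\deg_{Z'}(v)$ leaves, called *stubs*. This gives a graph $Z^\circ$ of maximum degree at most $C$. Each of its vertices is within distance $C$ of a stub, and each component contains at least two stubs.

**Step 2.** Contract a shortest-path forest of $Z^\circ$ rooted at the stubs. By the girth bound, this gives a simple graph $F$ on the stubs. It has no isolated vertices, and its number of edges is
$$k':=|E(Z')|-|W|.$$
Build a graph $H$ on the stubs in three stages.

- (a) Join the two ends of each route.
- (b) Add each edge of $F$ whose ends are at distance greater than $C(2C+1)$ in the graph from (a).
- (c) For any two edges $xy$, $xz$ that are not linked in the graph from (a) and (b), add $yz$.

Now any two edges of $H$ at a stub are linked. The ends of an edge of $H$ are within distance $4C+2$ in $Z^\circ$. Hence $H$ has bounded degree, $d_F\le(4C+2)d_H$, and $d_H\le C(2C+1)d_F$.

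**Step 3.** Let $G$ be the graph on $V$ obtained from $H$ by merging the stubs of each vertex. Edges from (a) get their recorded marks. The other edges, and the vertices of $V$ marked $*$, get the default marks. Rename $V$ in order as $[n']$.

Each edge of $H$ corresponds to the unique short path in $Z'$ between its ends. So $G$ is simple and $H$ is a splitting of $G$. For a constant $R_1$ we therefore have
$$\operatorname{rk}_{R_1}(G)\le k',\qquad |E(G)|\le R_1k',\qquad\deg_G\le R_1\deg_Z .$$

The construction has two further properties.

**(D1)** *$G$ determines $H$: the stubs of $v$ correspond to the classes of linked edges at $v$.* A cycle of $H$ of length at most $r$ cannot contain two stubs of one vertex, since this would give a short cycle in $Z'$. It therefore projects to a cycle of $G$. Conversely, by the argument for (L), a cycle of $G$ of length at most $r$ uses only one stub at each vertex.

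**(D2)** *For each $\ell$ there is $L$ such that, within distance $\ell$ of an $L$-valid vertex, $G$ is a copy of the model and $Z'$ is a code of $Y(G)$.* Near such a vertex nothing is deleted, and all vertices marked $*$ lie in $W$. Stage (b) adds nothing there because $d_B\le Cd_{T_B}$. Stage (c) adds nothing there by Lemma 2.

**Lemma 4.** *There is $L_2$ with the following property. Let $\mathcal Z_N$ be sets of such graphs $Z$, each with $M$ edges. Suppose that $2M/N\to\deg(\nu)$, that $U(Z)_{L_2}\Rightarrow\nu_{L_2}$ uniformly, and that $|\mathcal Z_N|\ge N^Me^{N\sigma-o(N)}$. Then the decoded graphs contain a set $\mathcal B_N$ on which $n'$, $k'$ and the count vectors $\vec m',\vec u'$ are constant, with*
$$n'=N/\gamma+o(N),\qquad k'=\rho n'+o(N),\qquad|\mathcal B_N|\ge(n')^{k'}e^{n'\Phi(\sigma)-o(N)}.$$
*If $\mathcal Z_N\to\nu$, then $\mathcal B_N\to\mu$.*

*Proof.* Let $L_2$ be given by (D2) for an $\ell$ that is large in terms of $C$. Only $o(N)$ vertices fail to be $L_2$-valid, and by uniform integrability they meet $o(N)$ edges. This gives the estimates for $n'$ and $k'$.

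Restrict to fixed values of $n'$, $\vec m'$, $\vec u'$ and of the number $j=o(N)$ of edges deleted in Step 1. A given $Z'$ comes from at most $e^{o(N)}N^{2j}/j!=N^je^{o(N)}$ graphs $Z$.

Next we bound the number of $Z'$ that decode to a given $G$. By (D1), $H$ is known. The graph $Z^\circ$ is then determined by the following data:

- which edges of $H$ come from routes, and the lengths of these routes;
- which points on different routes coincide;
- which pairs of stubs or route points are joined by an edge that lies on no route.

Since $d_H\le C(2C+1)d_F$, only pairs at bounded distance in $H$ can occur. So the data are the answers to $O(N)$ questions, each with boundedly many possible answers. By (D2), all but $o(N)$ answers are the same as for $Y(G)$. This leaves $e^{o(N)}$ possibilities.

The vertices can be named in $N!/n'!$ ways. Outside $o(N)$ places, the marks of $Z'$ are determined by $G$ and the ports, and there are $e^{\lambda n'+o(N)}$ choices of ports. Consequently
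$$|\mathcal B_N|\ge N^{M-j}e^{N\sigma}\frac{n'!}{N!}e^{-\lambda n'-o(N)}.$$
Since $k'=M-j-N+n'$, the bound follows from (3). The last assertion follows from (D2) and $\deg_G\le R_1\deg_Z$. ∎

*Proof of Proposition 4.* Write $\bar d=\deg(\mu)$. Apply Lemma 4 to the sets from Lemma 1(ii), and let $m'$ be the number of edges of the graphs in $\mathcal B_N$. Since $m'\le R_1k'$, we have $\rho>0$.

If $\mu$ is supported on trees, every component of $Z^\circ$ is a path. Then $H=F$ is a matching, so $k'=m'$ and $\rho=\bar d/2$. Otherwise (C1) shows that, for some $\eta>0$, the members of $\mathcal B_N$ have at least $\eta n'$ disjoint cycles. Comparing (4) with the size of $\mathcal B_N$ gives $\rho\le\bar d/2-\eta$.

It remains to meet the prescribed counts. Given $n$, take $N=\lfloor\gamma(1-\delta_n)n\rfloor$. Here $\delta_n\to0$ so slowly that $\delta_nn$ tends to infinity and dominates the error terms in $n',\vec m',\vec u',k'$ and in $\vec m^{(n)},\vec u^{(n)},k_n$. Marks of frequency zero do not occur in decoded graphs. So for large $n$ we have $\vec m'\le\vec m^{(n)}$, $\vec u'\le\vec u^{(n)}$, and
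$$a:=m_n-m'\sim\delta_nn\bar d/2,\qquad b:=k_n-k'\sim\delta_nn\rho .$$
Moreover $b\le a$. This follows from $\rho<\bar d/2$ or, in the case of trees, from $k'=m'$ and $k_n\le m_n$.

Fix an integer $s>\bar d/\rho$. Take $\lfloor b/(s-1)\rfloor$ disjoint trees on $s$ vertices and fewer than $s-1$ further disjoint edges, with $b$ edges in all. The complete graphs on these components have $(1+o(1))bs/2>a$ edges. We can therefore add edges inside the components to obtain a graph $X$ with exactly $a$ edges. Give them the missing edge marks. If $X$ has $i$ components, it has $b+i=o(n)$ vertices.

Given $G\in\mathcal B_N$, add $n-n'$ isolated vertices with the missing vertex marks. Place the vertices of $X$, one at a time, on distinct and pairwise non-adjacent vertices of degree at most $2\bar d+1$. There are at least $n/3$ choices at each step. Then add the edges of $X$.

The resulting graph has the prescribed counts. Adding a disjoint copy of $X$ to $H$, and a spanning forest of $X$ to $F$, shows that its rank is at most $k'+b=k_n$ for all $R\ge R_0:=\max(R_1,s)$. By (C2), the resulting graphs converge to $\mu$. Each arises in at most $\binom{m_n}{a}\,i!\,(s!)^i\le n^ie^{o(n)}$ ways. Their number is thus at least
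$$|\mathcal B_N|\,n^be^{-o(n)}\ge n^{k_n}e^{nJ^*(\mu)-o(n)}.\qquad∎$$

### 6.3 Upper bound

An optimal skeleton need not resemble $Y(G)$. Moreover, a difference of $o(n)$ between their ranks cannot be ignored, because it is multiplied by $\log n$. We therefore move the skeleton towards $Y(G)$ by operations that never increase the rank. The main operation is the folding of Stallings [St].

*Proof of Proposition 5.* The first assertion is Lemma 3 with $Y'=Y$. For the rest, by Lemma 3 it suffices to construct $C'$-carriers $Y'(G)$ close to $Y(G)$ with $\operatorname{rk}Y'(G)\le|E(F)|$, where $(H,F)$ is the optimal skeleton. The constants $C_1,C_2,C_3,C'$ below depend only on $R$ and $C$.

**Step 1: a target graph.** Call $v\in V(G)$ *intact* if every cycle through $v$ of length at most $r$ has its two edges at $v$ attached to the same vertex of $H$. By (L) and tameness, all but $o(n)$ vertices are intact. Fix a large $L_3$. Call an edge *safe* if all vertices within distance $L_3$ of it are intact and $L_3$-good. By (C1), all but $o(n)$ edges are safe.

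Define a carrier $Y_H$ of $H$ as follows. Take the union of the routes of the safe edges in $Y(G)$, and reattach the ends of each route to the ends of the corresponding edge of $H$. Let every other edge of $H$ be its own route.

By Lemma 2, at a vertex near a safe edge, the edges that belong to one block of the model are attached to a single vertex of $H$. Together with (F), this has two consequences. First, the reattachment duplicates no edge. Second, safe edges whose routes share an auxiliary vertex are within distance $2C^2$ in $H$. So $Y_H$ has bounded degree, and
$$C^{-1}d_{Y_H}\le d_H\le C_1d_{Y_H}\quad\text{on }V(H).$$

**Step 2: folding.** Subdivide each edge $xy$ of $F$ into $d_{Y_H}(x,y)\le RC$ edges, and map it onto a shortest path of $Y_H$. While two edges have a common end and the same image, identify them. Each such fold removes one edge and at most one vertex.

The process ends with a graph $\hat F$ and a homomorphism $\pi:\hat F\to Y_H$ that is injective on the edges at each vertex. In particular $\hat F$ is simple and has bounded degree. Since $\pi$ is the identity on $V(H)$, the vertices of $H$ remain distinct. Also
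$$|E(\hat F)|-|V(\hat F)|\le|E(F)|-|V(H)|. \tag{5}$$
Folds do not increase distances. Hence every vertex of $\hat F$ is within distance $RC$ of $V(H)$, and $d_{\hat F}\le C_2d_H$ on $V(H)$.

The fibers of $\pi$ have diameter at most $C_3$ in $\hat F$. To see this, let $\pi(z)=\pi(z')$, and choose $x,x'\in V(H)$ within distance $RC$ of $z,z'$ respectively. Then $d_{Y_H}(x,x')\le2RC$, so $d_{\hat F}(x,x')\le2RCC_1C_2$.

A shortest path between distinct points of a fiber maps to a closed non-backtracking walk of length at most $C_3$. Therefore a vertex of $Y_H$ whose ball of radius $C_3$ is a tree has at most one preimage.

For each edge of $H$, choose a shortest path in $\hat F$ between its ends. It has length at most $C_2$. Fix a large $L_4$. Call an edge of $G$ *quiet* if its ends are $L_4$-good and all edges within distance $L_4$ of it are safe. All but $o(n)$ edges are quiet.

Around a quiet edge, $Y_H$ is a splitting of part of a frame, so it is a tree to depth $C_2+C_3$. The chosen path maps to a non-backtracking walk in this tree, which must be the route. Thus $\pi$ maps the union of the chosen paths of the quiet edges isomorphically onto the union of their routes in $Y_H$.

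**Step 3: gluing.** Delete from $\hat F$ everything that is not on a chosen path. This preserves (5). Indeed, we can assign to each deleted vertex the first edge of a shortest path from it to $V(H)$, and these are distinct deleted edges.

Add the vertices of $G$. If $x\in V(H)$ is an interior vertex of some chosen path, join it to $p(x)$ by a new edge. Otherwise identify it with $p(x)$. Merge parallel edges. No loop arises, because an edge with both ends identified is itself a chosen path, so its ends lie over distinct vertices of $G$.

The chosen paths, extended by the new edges where necessary, make the result a $C'$-carrier $Y'(G)$. Each new edge comes with one additional auxiliary vertex, so (5) gives $\operatorname{rk}Y'(G)\le|E(F)|$.

A vertex of $H$ can be interior only to chosen paths of edges that are not quiet. So only $o(n)$ new edges are added, and they affect $o(n)$ routes. The routes of the other quiet edges form the same graph in $Y'(G)$ as in $Y(G)$. Hence $Y'(G)$ is close to $Y(G)$. ∎

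### 6.4 Proof of part 2 of Theorem 3

The sets $\mathcal W_n(h)$ decrease in $h$, so the limits in $h$ exist. We have
$$\operatorname{rk}Y(G)=\sum_{v\in V(G)}\Big[1+\sum_x\alpha(x,v)\Big(\frac{\deg_{Y(G)}(x)}2-1\Big)\Big].$$
The summands are bounded in terms of $\Delta$ and $C$. For a fixed large $h_0$, the summand at an $h_0$-good vertex is a function of $(G,v)_{h_0}$ whose $\mu$-mean is $\rho$. Hence, on $\mathcal W_n(h_0)$,
$$\operatorname{rk}Y(G)=\rho n+O(n\epsilon_n)=\rho n+o(n/\log n).$$
If $h_i,n_i\to\infty$, then $\mathcal W_{n_i}(h_i)\to\mu$. Lemma 3 with $Y'=Y$ and a diagonal argument give the upper bound.

For the lower bound, fix $h$, and take $h'\ge L_2$ large enough for (D2) to determine the balls of radius $h$ in $G$. Apply Lemma 4 to the graphs that Theorem B provides for $\nu_{h'}$. All but $O(1)$ of their vertices are $h'$-valid. So $n'=N/\gamma+O(1)$ and $k'=\rho n'+O(1)$, stages (b) and (c) add $O(1)$ edges, and $d_{\rm TV}(U(G)_h,\mu_h)=O(1/N)$.

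Choose $N=\gamma n-O(1)$ so that $n'\le n$. Delete the edges from stages (b) and (c), which leaves degrees at most $\Delta$, and add $n-n'$ isolated vertices. This map is $n^{O(1)}$-to-one. Since $n\epsilon_n\to\infty$, its image lies in $\mathcal W_n(h)$ for large $n$. Therefore
$$\liminf_{n\to\infty}\tfrac1n\big(\log|\mathcal W_n(h)|-\rho n\log n\big)\ge J^*_{h'}(\mu)\ge\Sigma^*(\mu).\qquad∎$$

## Appendix A. Proofs of Lemma 2 and Proposition 1

Let $B$ be a block of a $K$-thin graph, with a map $f$ as in Definition 1. Let $S$ be the union of the tree paths $[f(u),f(v)]$ over the edges $uv$ of $B$. In this appendix, "bounded" means bounded in terms of $K$.

*Proof of Lemma 2.* For each vertex $t$ of $S$, choose $g(t)\in V(B)$ with $d(t,f(g(t)))\le K$, in such a way that $g(f(u))=u$. Let $f_*$ send an edge $uv$ to $[f(u),f(v)]$. Let $g_*$ send an edge $tt'$ of $S$ to a shortest path from $g(t)$ to $g(t')$, which has length at most $K(2K+1)$. Extend both maps linearly modulo 2.

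For a cycle $c$ we have $f_*c=0$, since $S$ is a tree. Hence $c=\sum_{e\in c}(e+g_*f_*e)$. Each term has even degrees and at most $r:=1+K^2(2K+1)$ edges. It is therefore a sum of cycles of length at most $r$.

Suppose a class of linked edges at $v$ does not contain all edges of $B$ at $v$. Since $B-v$ is connected, some cycle has exactly one edge in the class. Then some cycle of length at most $r$ also has exactly one edge in the class, a contradiction. ∎

For Proposition 1 we use nested cuts, following Dicks and Dunwoody [DD], with a weight modelled on Bergman's [Be]. Borel treeings of quasi-trees are built from cuts in [CPTT]. Here the tree has to be chosen locally and without breaking any symmetry.

Two bipartitions of a set *cross* if all four intersections of their sides, called *corners*, are nonempty. We use the following theorem of Dunwoody [DD, Section II.1]. Let $\mathcal N$ be a family of pairwise non-crossing bipartitions of a set $V$ into nonempty parts, such that any two points are separated by finitely many members. Then there is a tree with edge set $\mathcal N$, and a map from $V$ to its vertices, under which each edge induces the corresponding bipartition.

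*Proof of Proposition 1.* For $A\subseteq V(B)$, the *cut* $\partial A$ is the set of edges leaving $A$. A *bond* is a minimal nonempty cut. Both sides of a bond are connected, and every finite cut is a disjoint union of bonds. By Lemma 2, a set of edges is a cut if and only if it meets every cycle of length at most $r$ evenly. A cut separates $u$ from $v$ if and only if it meets a given $u$–$v$ path oddly.

**Small bonds.** For an edge $s$ of $S$, let $\Gamma_s$ be the cut consisting of the edges $uv$ with $s\in[f(u),f(v)]$. Its diameter is bounded, so $|\Gamma_s|\le\beta$ for a bounded $\beta\ge K$. Call a bond *small* if it has at most $\beta$ edges. By the *ends* of a bond we mean the ends of its edges.

Consider the equivalence relation on the edges of a bond generated by lying on a common cycle of length at most $r$. Each class is a cut, so there is only one class. The ends of a small bond are therefore at mutual distance at most $D:=\beta r$. In particular, each edge lies in boundedly many small bonds.

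Suppose the small bonds $\partial A$ and $\partial A'$ cross, and let $x$ be an end of $\partial A$. The ball of radius $D$ about $x$ must contain an end of $\partial A'$. Otherwise this ball would lie on one side of $\partial A'$. The other side, being connected and containing no end of $\partial A$, would then lie on one side of $\partial A$. It follows that all ends of the two bonds are at mutual distance at most $4D$. Each corner contains one of these ends, since $B$ is connected.

**Irreducible bonds.** Give a finite cut the weight
$$\omega(A)=\Big(|\partial A|,\ \#\{(x,y)\in A\times A^c:d_B(x,y)\le4D\}\Big)\in\mathbb Z^2,$$
and order weights lexicographically. Small bonds have boundedly many different weights. If $X,X'$ are opposite corners of crossing small bonds $\partial A,\partial A'$, then
$$\omega(X)+\omega(X')<\omega(A)+\omega(A'). \tag{6}$$
Indeed, the two coordinates of the difference count twice the edges, and twice the pairs at distance at most $4D$, between the other two corners. There is at least one such pair.

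Call a small bond *reducible* if it is a sum modulo 2 of bonds of smaller weight whose ends are within distance $4D$ of its own. We claim that irreducible small bonds do not cross.

Suppose that $\partial A$ and $\partial A'$ are irreducible and cross, with $\omega(A)\ge\omega(A')$. If both corners on one side of $\partial A$ had weight less than $\omega(A)$, splitting their cuts into bonds would reduce $\partial A$. So each side of $\partial A$ contains a corner of weight at least $\omega(A)$. By (6) these two corners are not opposite, so they form one side of $\partial A'$. By (6) again, both corners on the other side of $\partial A'$ have weight less than $\omega(A')$. Then $\partial A'$ is reducible, a contradiction.

**The tree.** Let $\mathcal N$ consist of the irreducible small bonds and the bonds $\partial\{v\}$. The latter are small and cross nothing. Let $T_B$ be the tree given by Dunwoody's theorem. Because $\mathcal N$ contains every $\partial\{v\}$, the set $V(B)$ is mapped bijectively onto the leaves of $T_B$. The route of an edge consists of the members of $\mathcal N$ that contain it. So routes have bounded length and cover $T_B$.

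By induction on the weight, every small bond is a sum of irreducible bonds at bounded distance from it. Let $u,v\in V(B)$. For each of the at least $d_B(u,v)/K$ edges $s$ of $[f(u),f(v)]$, the cut $\Gamma_s$ separates $u$ from $v$. Hence some member of $\mathcal N$ at bounded distance from $\Gamma_s$ separates them too. Each member arises for boundedly many $s$, because an edge of $B$ lies in at most $K$ of the cuts $\Gamma_s$. Thus $d_B\le Cd_{T_B}$ with $C$ bounded.

The routes through a vertex of $T_B$ consequently come from a set of edges of bounded diameter in $B$. So $T_B$ has bounded degree, and $T=\bigcup_BT_B$ is a frame.

**Locality.** By Lemma 2, two edges at a vertex lie in the same block exactly when they are linked. So a ball of $G$ determines slightly smaller balls in its blocks. Small bonds have bounded diameter and are recognized by parity on short cycles. Their weights and their reducibility are then determined within a bounded distance. Finally, $d_T(u,v)$ is the number of selected bonds, over all blocks, that meet a shortest $u$–$v$ path oddly. This is the locality required in Definition 3, with $\mathcal K$ the class of $K$-thin graphs. ∎

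## Appendix B. Proof of Proposition 2

The number of automorphisms of a marked rooted tree of depth at most $h$ is $\prod_{t,t'}E_h(t,t')!$ times the product of the numbers of automorphisms of its branches. An edge type $(t,t')$ has $a(t)a(t')$ automorphisms, and $e(t,t')=e(t',t)$ by unimodularity. So (1) becomes
$$J_h(\nu_h)=-\frac{\deg(\nu)}2-\sum_g\nu_h(g)\log\big(\nu_h(g)a(g)\big)+\frac12\sum_{t,t'}e(t,t')\log\big(e(t,t')a(t)a(t')\big).$$

The restriction of the code to $T_h(x)$, or to $T_h(x,y)$, and the corresponding window with its ports determine each other. They also have the same automorphisms. Multiply the last display by $\gamma$ and use $\gamma\deg(\nu)/2=\rho-1+\gamma$. This shows that the right side of Proposition 2, computed for windows with ports, equals $J_h^*(\mu)+\lambda$.

Let $q(t)$ be the number of ways of assigning port numbers to the edges present in a window $t$. These assignments are equally likely. A type $\hat t$ with ports arises from $a(t)/a(\hat t)$ of them, so
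$$w(\hat t)a(\hat t)=w(t)a(t)/q(t).$$
It remains to show that
$$\sum_{\text{vertex types}}w(t)\log q(t)-\frac12\sum_{\text{edge types}}w(t)\log q(t)=\lambda .$$

An auxiliary vertex $y$ with $j$ of its edges in the window contributes $\log\big(\deg(y)!/(\deg(y)-j)!\big)$ to $\log q(t)$. By unimodularity we may collect all these contributions at $y$.

Let $x\ne y$, and let $x'$ be the neighbor of $x$ in the direction of $y$. The edges of $T_h(x)$ outside $T_h(x,x')$ lie at depth $h$ from $x$, on the side away from $y$. Since $h\ge C$, no route through $y$ uses them. So the windows of $x$ and of $(x,x')$ contain the same edges at $y$. The contribution of $y$ to $x$ therefore cancels its contributions to the two orientations of $xx'$. Only $x=y$ remains, where the contribution is $\log\deg(y)!$. Averaging gives $\lambda$. ∎
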